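# Approximating Optimal Bounds in Prompt-LTL and Cost-LTL Realizability within $1+\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The realizability optimization problem asks for the least bound with respect to which a parameterized specification can be realized. For Prompt-LTL, Tentrup, Weinert, and Zimmermann approximate this optimum within a factor of two in doubly-exponential time. We lower the factor to $1+2^{-p(|\varphi|)}$, where $\varphi$ is the specification and $p$ is any fixed polynomial, and the running time remains doubly-exponential. We also extend the result to all of Cost-LTL, in which the bound limits how often an arbitrary subformula may fail.

For Cost-LTL, we prove that this precision is the best possible. Computing the optimum exactly is 3EXPTIME-complete, and $p$ cannot be replaced by any efficiently computable monotone function that outgrows all polynomials. Moreover, optimal strategies may need triply-exponential memory. These lower bounds use one operator that Prompt-LTL lacks.

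## 1 Introduction

How precisely can the optimal bound of a parameterized specification be computed at the price of ordinary LTL synthesis, i.e., in doubly-exponential time? For Prompt-LTL, a factor of two is known to be achievable [14]. We achieve an exponentially small relative error, even for the more general logic Cost-LTL, and show that for this logic one cannot do better.

Realizability is a game of infinite duration. In every round, one player sets the input propositions and the other one answers by setting the output propositions. A specification is realizable if the output player can ensure that the resulting word satisfies it. For Linear Temporal Logic (LTL), deciding this is 2EXPTIME-complete [13].

LTL can demand that something happens eventually, but it cannot put a parametric limit on what is spent until then. Parametric LTL [2] and Prompt-LTL [11] limit the time: $\mathbf{F_P}\beta$ holds with respect to a bound $k$ if $\beta$ holds within $k$ steps. Cost-LTL, due to Kuperberg [9] and studied on infinite words by Kuperberg and Vanden Boom [10], limits the number of errors. Its counting until $\alpha\,\mathbf U^{\le}\beta$ holds if $\beta$ holds eventually and $\alpha$ fails at most $k$ times before. The prompt eventually is the special case where $\alpha$ is false. For example,
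$$\mathbf G\big(\mathit{start}\to(\mathit{send}\to \mathbf{F_P}\,\mathit{ack})\,\mathbf U^{\le}\,\mathit{stop}\big)$$
says that every session ends, and that at most $k$ of its messages miss a prompt acknowledgment.

Kupferman, Piterman, and Vardi introduced the alternating color technique to show that the existence of a realizable bound is 2EXPTIME-complete for Prompt-LTL [11]. Zimmermann computed the optimal bound in triply-exponential time [17]. He extended both results to logics that bound costs attached to the edges of an arena [18]. Tentrup, Weinert, and Zimmermann obtained the factor two in doubly-exponential time, again by alternating colors [14].

For Cost-LTL, bounds have been computed in the setting of model checking [5]. The theory of regular cost functions has tools for games (see, e.g., [7]), but it identifies functions up to a correction function and so does not aim at approximation ratios. Ratios of the form $1+\varepsilon$ appear in the comparison of distance automata on finite words [6]. We know of no earlier approximation algorithm for Cost-LTL realizability.

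### 1.1 Our Contributions

We give an approximation scheme for Cost-LTL realizability. On input $\varphi$ and $h\ge2$, it runs in time $2^{h^{O(|\varphi|)}}$ and returns a bound that is at most $1+1/h$ times the optimum, together with a strategy (Theorem 1). The time is doubly-exponential as long as $h$ is at most exponential in $|\varphi|$. For Prompt-LTL, the scheme also handles an explicitly given plant, at a polynomial cost whose degree depends neither on $\varphi$ nor on $h$ (Corollary 1).

The main obstacle is that errors, unlike elapsed time and edge costs, cannot be observed when they occur. Whether $\alpha$ fails now depends on the future, and, if counting operators are nested, on further counts in the future. So the output player cannot color a play into blocks with equally many errors. We use a separate coloring for every rounded description of the future, and show that one deterministic automaton can maintain all of them.

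We then prove that approximation is unavoidable for Cost-LTL. Determining the last bit of the optimum is 3EXPTIME-complete, already with one prompt eventually and one further counting until (Theorem 2). The same reduction shows that relative errors of the form $2^{-\mathrm{poly}(|\varphi|)}$ are the limit of doubly-exponential time (Theorem 3). Finally, we give specifications for which improving the bound by one raises the required memory from doubly- to triply-exponential (Theorem 4). These lower bounds do not apply to Prompt-LTL, whose exact optimization problem we do not treat.

## 2 Definitions

Let $P$ be a finite set of atomic propositions. We write $[i,i')$ for $\{i,\dots,i'-1\}$. All intervals are finite.

### 2.1 Prompt-LTL and Cost-LTL

Cost-LTL has the grammar
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\varphi\,\mathbf U^{\le}\varphi\qquad(p\in P).$$
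A formula is evaluated on a word $w\in(2^P)^\omega$ at a position $i$ with respect to a bound $k\in\mathbb N$. The LTL operators have their usual meaning, and

- $(w,i,k)\models\alpha\,\mathbf U^{\le}\beta$ if there is an $i'\ge i$ such that $(w,i',k)\models\beta$ and at most $k$ positions $l\in[i,i')$ satisfy $(w,l,k)\not\models\alpha$.

We use the usual abbreviations $\mathbf{ff}$, $\mathbf F$, $\mathbf G$, and put $\mathbf{F_P}\beta=\mathbf{ff}\,\mathbf U^\le\beta$. Prompt-LTL is the fragment in which $\mathbf U^\le$ occurs only in this form.

The size $|\varphi|$ is the number of distinct subformulas. We apply arbitrary Boolean connectives to LTL formulas, which costs a constant factor in size. We write $(w,k)\models\varphi$ for $(w,0,k)\models\varphi$ and put $L_k(\varphi)=\{w\mid(w,k)\models\varphi\}$. All operators are monotone, so $L_k(\varphi)\subseteq L_{k+1}(\varphi)$.

### 2.2 Realizability and Optimal Bounds

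Let $P$ be partitioned into $I$ and $O$. In round $i$, Player $I$ chooses a subset of $I$, and then Player $O$ chooses a subset of $O$. The union is the letter $w_i$ of the play $w$. A strategy for Player $O$ is a map $(2^I)^+\to2^O$. It has *$M$ memory states* if a Mealy machine with $M$ states computes it.

A strategy *enforces* a language if all plays consistent with it lie in that language. It *realizes $\varphi$ with respect to $k$* if it enforces $L_k(\varphi)$. Let $\mathrm{opt}(\varphi)$ be the least $k$ for which such a strategy exists, and $\infty$ if there is none. To approximate the optimum within a factor $\rho$ is to return a value between $\mathrm{opt}(\varphi)$ and $\rho\cdot\mathrm{opt}(\varphi)$.

### 2.3 Automata and Games

We use two standard results.

**Fact 1** ([12]). *A nondeterministic Büchi automaton with $q$ states has an equivalent deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ colors. It can be computed in time polynomial in this bound and in the size of the alphabet.*

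**Fact 2** (see [8]). *Consider a deterministic parity automaton over $2^P$ with $N$ states and $d$ colors. Whether Player $O$ can enforce its language reduces to a parity game of size $O(N2^{|P|})$ with $d$ colors, and so can be decided in time $(N2^{|P|})^{O(d)}$. If she can, then she can do so with the states of the automaton as memory states, and such a strategy can be computed in the same time.*

## 3 Approximating Optimal Bounds within $1+\varepsilon$

Fix a Cost-LTL formula $\varphi$ of size $n$. We may assume that every proposition occurs in it. List its subformulas as $\varphi_1,\dots,\varphi_n=\varphi$, each after its own proper subformulas. Let $C$ be the set of indices $j$ for which $\varphi_j$ has the form $\alpha_j\,\mathbf U^\le\beta_j$.

### 3.1 Counting Ticks instead of Errors

We single out some errors as *ticks* and count only those, up to a small number $K\in\mathbb N$.

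Let $V=\{0,\dots,K,\infty\}$. A *$j$-type* is a tuple $s\in V^j$, and $s|_l$ denotes its first $l$ coordinates. For $l\le j$, we say that $\varphi_l$ *holds* in $s$ if $s(l)<\infty$, and that it *fails* otherwise. Put
$$T=\bigcup_{j\in C}V^{j-1},\qquad\text{so that }|T|\le(K+2)^n.$$
We regard the elements of $T$ as fresh propositions. An *annotated word* is a pair $(w,a)$ with $w\in(2^P)^\omega$ and $a\in(2^T)^\omega$.

Fix such a pair, an index $j\in C$, and a sequence $s_0s_1\cdots$ of $(j-1)$-types. A position $i$ is an *error* of this sequence if $\alpha_j$ fails in $s_i$. It is a *tick* if it is an error and $s_i\in a_i$.

We now assign to every position $i$ of $(w,a)$ an $n$-type $\mathrm{val}_i$. The coordinates $j=1,\dots,n$ are defined in turn, each for all $i$ at once.

- Let $j\notin C$. Evaluate the LTL clause for $\varphi_j$ at position $i$, taking a direct subformula to be true at a position $l$ if it holds in $\mathrm{val}_l$. Put $\mathrm{val}_i(j)=0$ if the result is true, and $\mathrm{val}_i(j)=\infty$ otherwise.
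- Let $j\in C$. Call the errors and ticks of $(\mathrm{val}_l|_{j-1})_{l\in\mathbb N}$ the *$j$-errors* and *$j$-ticks*. Let $i'\ge i$ be the first position such that $\beta_j$ holds in $\mathrm{val}_{i'}$. If $i'$ exists and $[i,i')$ contains at most $K$ $j$-ticks, then $\mathrm{val}_i(j)$ is their number. Otherwise, $\mathrm{val}_i(j)=\infty$.

The annotated word is *good* if $\varphi$ holds in $\mathrm{val}_0$.

It is *$k$-spaced* if, for all $j\in C$, every interval with at most $k$ $j$-errors has at most $K$ $j$-ticks. It is *$k$-bounded* if, for all $j\in C$, every interval with at most $K$ $j$-ticks has at most $k$ $j$-errors. The following lemma is modeled on the alternating color lemma of [11].

**Lemma 1.** *Let $(w,a)$ be an annotated word.*

1. *If $(w,a)$ is $k$-spaced and $(w,k)\models\varphi$, then $(w,a)$ is good.*
2. *If $(w,a)$ is $k$-bounded and good, then $(w,k)\models\varphi$.*

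*Proof.* 1.) We show by induction on $j$ that $\varphi_j$ holds in $\mathrm{val}_i$ whenever $(w,i,k)\models\varphi_j$. For $j\notin C$, this follows from the monotonicity of the LTL clauses.

Let $j\in C$, and let $i''$ witness $(w,i,k)\models\varphi_j$. By induction, $\beta_j$ holds in $\mathrm{val}_{i''}$. So the position $i'$ in the definition of $\mathrm{val}_i(j)$ exists, and $i'\le i''$. Also by induction, every $j$-error $l$ satisfies $(w,l,k)\not\models\alpha_j$. Hence $[i,i')$ has at most $k$ $j$-errors, and therefore at most $K$ $j$-ticks.

2.) We show the converse implication by induction. Again, only $j\in C$ needs an argument. If $\varphi_j$ holds in $\mathrm{val}_i$, then $i'$ exists and $[i,i')$ has at most $K$ $j$-ticks, hence at most $k$ $j$-errors. By induction, $(w,i',k)\models\beta_j$, and every $l$ with $(w,l,k)\not\models\alpha_j$ is a $j$-error. Thus $(w,i,k)\models\varphi_j$. ∎

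The same $k$ is used throughout the induction, so rounding losses do not accumulate with the nesting depth.

As in the tableau for LTL [16], each type is determined by the current letter and the next type. For $x\subseteq P$, $A\subseteq T$, and a $j$-type $s'$, define the $j$-type $s=\mathrm{pre}(x,A,s')$ coordinate by coordinate. Coordinates outside $C$ take the values $0$ and $\infty$ only.

- Literals are evaluated in $x$. Conjunctions and disjunctions are evaluated from the earlier coordinates of $s$.
- $\mathbf X\alpha$ holds in $s$ iff $\alpha$ holds in $s'$.
- $\alpha\,\mathbf U\,\beta$ holds in $s$ iff $\beta$ holds in $s$, or both $\alpha$ holds in $s$ and $\alpha\,\mathbf U\,\beta$ holds in $s'$.
- $\alpha\,\mathbf R\,\beta$ holds in $s$ iff $\beta$ holds in $s$ and, in addition, $\alpha$ holds in $s$ or $\alpha\,\mathbf R\,\beta$ holds in $s'$.
- For $l\in C$, reading $K+1$ and $\infty+1$ as $\infty$,
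$$s(l)=\begin{cases}0&\text{if $\beta_l$ holds in $s$,}\\ s'(l)+1&\text{if $\beta_l$ and $\alpha_l$ fail in $s$, and $s|_{l-1}\in A$,}\\ s'(l)&\text{otherwise.}\end{cases}$$

A *$j$-thread* over $(w,a)$ is a sequence $s_0s_1\cdots$ of $j$-types with $s_i=\mathrm{pre}(w_i,a_i,s_{i+1})$ for all $i$. By the definitions, $(\mathrm{val}_i|_j)_{i\in\mathbb N}$ is a $j$-thread for every $j$. There may be others.

**Lemma 2.** *The set of good annotated words and its complement are both recognized by nondeterministic Büchi automata with at most $(n+1)(K+2)^n$ states.*

*Proof.* Call an $n$-thread *justified* if it meets the following conditions.

- For every subformula $\alpha\,\mathbf U\,\beta$ or $\alpha\,\mathbf U^\le\beta$, infinitely often the subformula fails or $\beta$ holds.
- For every subformula $\alpha\,\mathbf R\,\beta$, infinitely often the subformula holds or $\beta$ fails.

The thread $(\mathrm{val}_i)_i$ is justified. We show by induction on the coordinate $j$ that every justified thread $(s_i)_i$ equals it. For $j\notin C$, this is the usual tableau argument.

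Let $j\in C$. If $\beta_j$ holds at some position $i'\ge i$, then $s_{i'}(j)=0=\mathrm{val}_{i'}(j)$, and going backwards with $\mathrm{pre}$ gives $s_i(j)=\mathrm{val}_i(j)$. Otherwise, the first condition yields an $i'\ge i$ with $s_{i'}(j)=\infty$. Going backwards gives $s_i(j)=\infty=\mathrm{val}_i(j)$.

Both automata guess an $n$-thread and check that it is justified, using a counter to cycle through the at most $n$ conditions. One starts in the types in which $\varphi$ holds, and the other in those in which it fails. ∎

### 3.2 Placing the Ticks Deterministically

Let $B\ge1$. We want every $B$-th error to be a tick, although the errors are not known in time. The past of a thread is determined by its current type, so it suffices to keep one counter modulo $B$ per type. This is the device by which regular look-ahead is removed from register automata (cf. [1]). Here, the counters also feed back into the threads that they count on.

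Given $w$, define maps $r_i\colon T\to\{0,\dots,B-1\}$ and sets $a_i\subseteq T$ as follows. Start with $r_0\equiv0$, and put
$$a_i=\{s\in T\mid r_i(s)=B-1\}.$$
For $j\in C$ and $s'\in V^{j-1}$, let $s=\mathrm{pre}(w_i,a_i,s')$ and put
$$r_{i+1}(s')=\begin{cases}(r_i(s)+1)\bmod B&\text{if $\alpha_j$ fails in $s$,}\\ r_i(s)&\text{otherwise.}\end{cases}$$
Write $a^B(w)=a_0a_1\cdots$. A deterministic transducer with $B^{|T|}$ states computes this annotation, and $a_i$ depends on $w_0\cdots w_{i-1}$ only.

**Lemma 3.** *For every $j\in C$, the ticks of every $(j-1)$-thread over $(w,a^B(w))$ are exactly its $B$-th, $2B$-th, $3B$-th, … errors. Consequently, $(w,a^B(w))$ is $k$-spaced for all $k\le KB$, and it is $((K+1)B-1)$-bounded.*

*Proof.* Let $(s_i)_i$ be such a thread. By induction on $i$, the value $r_i(s_i)$ is the number of its errors in $[0,i)$ modulo $B$. An error $i$ is a tick iff this value is $B-1$, which proves the first claim.

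Apply it to $(\mathrm{val}_i|_{j-1})_i$. An interval with exactly $e$ $j$-errors has between $\lfloor e/B\rfloor$ and $\lceil e/B\rceil$ $j$-ticks. This gives the second claim. ∎

We obtain deterministic automata whose size is polynomial in $k$ for a fixed formula and a fixed precision.

**Lemma 4.** *Given $\varphi$, $k\in\mathbb N$, and an integer $h\ge2$, one can compute an integer $k'$ with $k\le k'\le(1+1/h)k$ and a deterministic parity automaton $\mathfrak A_k$ with*
$$L_k(\varphi)\subseteq L(\mathfrak A_k)\subseteq L_{k'}(\varphi).$$
*The automaton has $h^{O(n)}$ colors. Its size and the running time are bounded by $(k+2)^{h^{O(n)}}$.*

*Proof.* Choose
$$B=\lfloor k/(2h)\rfloor+1,\qquad K=\lceil k/B\rceil,\qquad k'=(K+1)B-1.$$
Then $K\le2h$ and $k\le KB\le k+B-1$. Hence $k\le k'\le k+2(B-1)\le k+k/h$.

By Lemma 2 and Fact 1, the good annotated words are recognized by a deterministic parity automaton with $2^{h^{O(n)}}$ states and $h^{O(n)}$ colors. Its alphabet has size $2^{h^{O(n)}}$. Let $\mathfrak A_k$ run this automaton on $(w,a^B(w))$, computing the annotation on the fly. This multiplies the number of states by $B^{|T|}\le(k+1)^{h^{O(n)}}$. The two inclusions follow from Lemmas 3 and 1. ∎

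### 3.3 The Algorithm

We still need an upper bound on the optimum. As in [11, 18], we let Player $O$ choose the annotation and then pump a finite-state strategy. Pumping changes the future, and with it the true errors. We therefore impose fairness on *all* threads, not just on the true ones.

**Lemma 5.** *There is an absolute constant $\kappa$ such that $\mathrm{opt}(\varphi)<\infty$ implies $\mathrm{opt}(\varphi)\le 2^{2^{\kappa n}}$.*

*Proof.* Let $K=1$, and add $T$ to the output propositions. Call an annotated word *fair* if, for every $j\in C$, every $(j-1)$-thread with infinitely many errors has infinitely many ticks. Let $W$ be the set of annotated words that are good and fair.

Suppose that a strategy realizes $\varphi$ with respect to some $k$. Player $O$ can follow it and also output $a^{k+1}(w)$. By Lemmas 3 and 1, this enforces $W$.

The complement of $W$ is recognized by a nondeterministic Büchi automaton with $2^{O(n)}$ states. It either checks that the word is not good, using Lemma 2, or it guesses some $j\in C$ and a $(j-1)$-thread with infinitely many errors and finitely many ticks. Determinize and complement this automaton. By Fact 2, some strategy $\tau$ with $M\le2^{2^{O(n)}}$ memory states enforces $W$.

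Consider a play consistent with $\tau$ and an index $j\in C$, and put $s_i=\mathrm{val}_i|_{j-1}$. We claim that an interval without $j$-ticks has at most $3^nM$ $j$-errors.

Otherwise, it contains $j$-errors $i<i'$ such that $s_i=s_{i'}$ and $\tau$ is in the same memory state before rounds $i$ and $i'$. Let Player $I$ play the inputs of $[0,i)$ and then repeat those of $[i,i')$ forever. Then $\tau$ repeats its outputs as well, including the annotation. Hence
$$s_0\cdots s_{i-1}(s_i\cdots s_{i'-1})^\omega$$
is a $(j-1)$-thread over the new play. It has infinitely many errors and finitely many ticks. So the new play is consistent with $\tau$ but not fair, a contradiction.

An interval with at most one $j$-tick consists of two intervals without $j$-ticks and at most one further position. Thus every play consistent with $\tau$ is good and $(2\cdot3^nM+1)$-bounded. Dropping the annotation and applying Lemma 1 gives $\mathrm{opt}(\varphi)\le2\cdot3^nM+1$. ∎

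The algorithm works as follows. Let $u=2^{2^{\kappa n}}$. For $k=0,1,\dots,u$, it builds $\mathfrak A_k$ and checks whether Player $O$ can enforce $L(\mathfrak A_k)$. At the first success, it returns the corresponding $k'$ and the strategy. If there is no success, it returns $\infty$.

A returned strategy realizes $\varphi$ with respect to $k'$, because $L(\mathfrak A_k)\subseteq L_{k'}(\varphi)$. In particular, $\mathrm{opt}(\varphi)\le k'$. Conversely, let $\mathrm{opt}(\varphi)$ be finite. It is at most $u$ by Lemma 5, and the check succeeds for $k=\mathrm{opt}(\varphi)$ because $L_k(\varphi)\subseteq L(\mathfrak A_k)$. So the first success occurs at some $k\le\mathrm{opt}(\varphi)$, and $k'\le(1+1/h)\,\mathrm{opt}(\varphi)$.

By Lemma 4 and Fact 2, each of the at most $u+1$ checks takes time $(u+2)^{h^{O(n)}}=2^{h^{O(n)}}$. This proves our main result.

**Theorem 1.** *Given a Cost-LTL formula $\varphi$ and an integer $h\ge2$, the optimum can be approximated within a factor of $1+1/h$ in time $2^{h^{O(|\varphi|)}}$. If the optimum is finite, one also obtains a finite-state strategy that realizes $\varphi$ with respect to the returned bound. In particular, for every fixed polynomial $p$, the factor $1+2^{-p(|\varphi|)}$ is achieved in doubly-exponential time.*

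For Prompt-LTL, the construction scales to large explicit systems. A *plant* is a finite deterministic machine that reads the inputs and outputs of every round. Its current state determines further propositions, which $\varphi$ may use. Its size is that of its transition table, and the optimum is defined as before.

**Corollary 1.** *Given a Prompt-LTL formula $\varphi$, a plant of size $N$, and $h\ge2$, the optimum can be approximated within a factor of $1+1/h$ in time $2^{h^{O(|\varphi|)}}\cdot N^{O(1)}$, where the hidden constants are absolute.*

*Proof.* Play all games on the product with the plant. In Lemma 5, the memory then includes the state of the plant, so the pumping argument is unchanged. It gives the upper bound $u=N\cdot2^{2^{O(n)}}$.

Every $\alpha_j$ is $\mathbf{ff}$, so $r_i$ is the constant map with value $i\bmod B$. Hence $\mathfrak A_k$ needs only $(k+1)\cdot2^{h^{O(n)}}$ states. Finally, parity games of size $S$ with $d$ colors can be solved in time $2^{O(d^2)}S^{O(1)}$ [3]. ∎

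## 4 The Limits of Approximation

We now show that the precision in Theorem 1 is optimal for Cost-LTL. Fix $c\ge1$ and put
$$b=2^c,\qquad\Lambda=b\cdot2^b.$$
Divide the positions of a play into *blocks* $[tb,(t+1)b)$ and into *rows* $[r\Lambda,(r+1)\Lambda)$, for $t,r\in\mathbb N$. We first force Player $I$ to indicate where the rows begin. Then we construct a formula that compares two positions at a prescribed doubly-exponential distance.

### 4.1 Measuring Rows

This step is standard (cf. [15, 17]): one player runs a counter with exponentially many bits, and the other may point out a wrong bit. We use inputs $d_1,\dots,d_c,v,z,\#$ and an output $m'$. We write $v_i$ for the truth value of $v$ at position $i$, and similarly for other propositions.

Let $\mathit{Frame}$ be an LTL formula of size $O(c)$ that states the following.

1. At position $i$, the bits $d_1,\dots,d_c$ spell $i\bmod b$.
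2. The carry $z$ holds at the first position of each block. At any other position, it holds iff $v\wedge z$ holds at the previous one.
3. The proposition $v$ is false throughout the first block.
4. The proposition $\#$ holds exactly at the first positions of those blocks throughout which $v$ is false.

A play is *well-timed* if it satisfies $\mathit{Frame}$ and $v_{i+b}=v_i\oplus z_i$ for all $i$. In that case, $v$ spells $t\bmod 2^b$ in block $t$, least significant bit first. So $\#$ holds exactly at the multiples of $\Lambda$.

With $\ell=d_1\wedge\dots\wedge d_c$ and $\mathit{One}(m')=\neg m'\,\mathbf U\,(m'\wedge\mathbf X\mathbf G\neg m')$, define
$$\mathit{Slip}=\mathit{One}(m')\wedge\mathbf F\Big(\big(\neg\ell\,\mathbf U\,(\ell\wedge\mathbf X(\neg\ell\,\mathbf U\,m'))\big)\wedge\bigwedge_{j=1}^c\big(d_j\leftrightarrow\mathbf F(m'\wedge d_j)\big)\wedge\big((v\oplus z)\leftrightarrow\mathbf F(m'\wedge\neg v)\big)\Big).$$
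Then $\mathit{Foul}=\neg\mathit{Frame}\vee\mathit{Slip}$ is an LTL formula of size $O(c)$.

**Lemma 6.** *No well-timed play satisfies $\mathit{Foul}$. With $O(2^b)$ memory states, Player $O$ can set $m'$ so that every play that is not well-timed satisfies $\mathit{Foul}$.*

*Proof.* Assume that $\mathit{Frame}$ holds and that $m'$ occurs exactly once, at position $y$. Under the outer $\mathbf F$ of $\mathit{Slip}$, the first conjunct says that $y$ lies in the next block. The second says that $y$ has the same offset in its block as the current position. So $\mathit{Slip}$ holds iff $y\ge b$ and $v_y\ne v_{y-b}\oplus z_{y-b}$.

This proves the first claim. For the second, Player $O$ stores the last $b$ values of $v\oplus z$ and sets $m'$ at the first such $y$ only. ∎

### 4.2 Looking Back by One Row

A prompt eventually imposes only an upper bound on a distance. However, it is true on a window whose length is determined by $k$. By counting, we can force a second formula to extend this window by one position.

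Let $m$ be a further output and put $\theta=\mathbf X\,\mathbf{F_P}\,m$. For an LTL formula $\chi$, define
$$\mathit{Look}(\chi)=\mathit{One}(m)\wedge\mathbf F\Big(\#\wedge\mathbf X\mathbf F(\#\wedge\mathbf Fm)\wedge\big((\theta\vee(\chi\wedge\mathbf X\theta))\ \mathbf U^\le\ (\#\wedge\mathbf G\neg m)\big)\Big).$$

**Lemma 7.** *Let $w$ be a well-timed play.*

1. *If $k\le\Lambda-2$, then $(w,k)\not\models\mathit{Look}(\chi)$.*
2. *We have $(w,\Lambda-1)\models\mathit{Look}(\chi)$ iff $m$ occurs exactly once, at a position $y>\Lambda$ that is not a multiple of $\Lambda$, and $\chi$ holds at $y-\Lambda-1$.*
3. *If $m$ occurs at position $\Lambda+1$ and nowhere else, then $(w,\Lambda)\models\mathit{Look}(\chi)$.*

*Proof.* We may assume that $m$ occurs exactly once, say at position $y$ in row $r$. The first two conjuncts under the outer $\mathbf F$ hold together exactly at the positions $r'\Lambda$ with $r'<r$. The right operand of $\mathbf U^\le$ first holds at $(r+1)\Lambda$. The choice $r'=r-1$ minimizes the number of failures of the left operand.

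Hence $(w,k)\models\mathit{Look}(\chi)$ iff $r\ge1$ and the left operand fails at most $k$ times in the interval
$$J=[(r-1)\Lambda,(r+1)\Lambda),$$
which has $2\Lambda$ positions.

The formula $\theta$ holds exactly at the positions in $[y-k-1,y)$. The left operand holds at these positions, at $y-k-2$ if this is a position where $\chi$ holds, and nowhere else. So it fails at least $2\Lambda-k-2$ times in $J$.

1.) For $k\le\Lambda-2$, this number exceeds $k$.

2.) For $k=\Lambda-1$, this number equals $k$. It is attained iff $[y-\Lambda-1,y)\subseteq J$ and $\chi$ holds at $y-\Lambda-1$. The inclusion is equivalent to $y\ne r\Lambda$.

3.) Here $J=[0,2\Lambda)$, and $\theta$ holds on $[0,\Lambda+1)$. This leaves at most $\Lambda-1$ failures. ∎

### 4.3 Simulating Alternating Machines

We consider alternating Turing machines with one tape, in the following normal form. Every state is existential or universal, and the initial state is not accepting. Every configuration has two successors, numbered $0$ and $1$, which may coincide. Halting configurations are their own successors. The machine accepts if the existential player can force an accepting configuration. Otherwise, the universal player can avoid such configurations forever.

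**Lemma 8.** *Fix such a machine $\mathcal M$. Let $c\ge1$, and let $x$ be an input with $0<|x|<\Lambda$ on which $\mathcal M$ stays within the first $\Lambda-1$ cells. In time polynomial in $c+|x|$, one can construct a Cost-LTL formula $\varphi$ with $|x|\le|\varphi|=O(c+|x|)$ such that*
$$\mathrm{opt}(\varphi)=\begin{cases}\Lambda-1&\text{if $\mathcal M$ accepts $x$,}\\ \Lambda&\text{otherwise.}\end{cases}$$
*Only two subformulas of $\varphi$ have the form $\alpha\,\mathbf U^\le\beta$, and one of them is a prompt eventually.*

*Proof.* Write configurations as words of length $\Lambda-1$ over the usual alphabet $\Gamma$ of tape symbols and pairs of a state and a tape symbol. Two bits $e,f$ select a successor: $e$ is used in existential states and $f$ in universal ones. There is a function
$$\Delta\colon(\Gamma\cup\{\#\})^3\times\{0,1\}^2\to\Gamma$$
that computes a cell of the successor from the left neighbor, the cell itself, the right neighbor, and the two bits. Here, $\#$ stands for a missing neighbor.

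Add $f$ and the letters of $\Gamma$ to the inputs, and add $e$ to the outputs. Let the LTL formula $\mathit{Init}$, of size $\Theta(|x|)$ and at least $|x|$, state two things:

- Exactly one element $\gamma_i$ of $\Gamma\cup\{\#\}$ holds at each position $i$.
- The word $\gamma_1\gamma_2\cdots$ up to the next $\#$ is the initial configuration on $x$, padded with blanks.

Let $\mathit{Acc}$ be the disjunction of the letters that contain an accepting state.

Call a position $y$ with $r\Lambda<y<(r+1)\Lambda$ and $r\ge1$ a *mistake* if
$$\gamma_y\ne\Delta(\gamma_{y-\Lambda-1},\gamma_{y-\Lambda},\gamma_{y-\Lambda+1},e_{r\Lambda},f_{r\Lambda}).$$
A well-timed play satisfying $\mathit{Init}$ has no mistakes iff its rows spell the computation selected by the bits in rounds $\Lambda,2\Lambda,\dots$

Define
$$\chi=\bigvee_{\gamma,\gamma',\gamma'',\hat e,\hat f}\Big(\gamma\wedge\mathbf X\gamma'\wedge\mathbf X\mathbf X\gamma''\wedge\mathbf X\big(\neg\#\,\mathbf U\,(\#\wedge e{=}\hat e\wedge f{=}\hat f)\big)\wedge\mathbf F\big(m\wedge\neg\Delta(\gamma,\gamma',\gamma'',\hat e,\hat f)\big)\Big),$$
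where the disjunction ranges over the arguments of $\Delta$, and $e{=}\hat e$ and $f{=}\hat f$ denote the corresponding literals. Put
$$\varphi=\mathit{Foul}\vee\neg\mathit{Init}\vee\mathbf F\mathit{Acc}\vee\mathit{Look}(\chi).$$
In a well-timed play, and for $y$ as above, the first $\#$ after position $y-\Lambda-1$ is at $r\Lambda$. So Lemma 7.2 gives:

> $(*)$ A well-timed play satisfying $\mathit{Init}$ satisfies $\mathit{Look}(\chi)$ with respect to $\Lambda-1$ iff $m$ occurs exactly once, and this occurrence is at a mistake.

In the strategies we describe for Player $O$, she sets $m'$ as in Lemma 6. She then wins all plays that are not well-timed or violate $\mathit{Init}$.

First, $\mathrm{opt}(\varphi)\le\Lambda$ by Lemma 7.3, since she can set $m$ in round $\Lambda+1$ only. Second, $\mathrm{opt}(\varphi)\ge\Lambda-1$ by Lemma 7.1, since Player $I$ can produce a well-timed play with the initial configuration in row $0$ and blanks in all later rows.

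Suppose that $\mathcal M$ accepts $x$. As long as the rows spell a computation, Player $O$ chooses $e$ in rounds $\Lambda,2\Lambda,\dots$ according to a winning strategy of the existential player. She sets $m$ at the first mistake only, which is possible because she sees $\gamma_y$ before her move in round $y$. If there is a mistake, she wins with respect to $\Lambda-1$ by $(*)$. If there is none, then $\mathbf F\mathit{Acc}$ holds. Thus $\mathrm{opt}(\varphi)=\Lambda-1$.

Suppose that $\mathcal M$ does not accept $x$. Player $I$ produces a well-timed play and chooses $f$ according to a winning strategy of the universal player. He writes down the resulting computation without mistakes, which is possible because both bits for row $r$ are known after round $r\Lambda$. By Lemma 6 and $(*)$, no disjunct of $\varphi$ holds with respect to $\Lambda-1$, whatever Player $O$ does. Thus $\mathrm{opt}(\varphi)=\Lambda$. ∎

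Chandra, Kozen, and Stockmeyer [4] proved that $\mathrm{ASPACE}(S)=\mathrm{DTIME}(2^{O(S)})$ for $S(n)\ge\log n$. Together with Lemma 8, this yields both lower bounds.

**Theorem 2.** *The optimum of a Cost-LTL formula can be computed in triply-exponential time, and deciding whether it is an odd number is 3EXPTIME-complete. Hardness holds for realizable formulas with one prompt eventually subformula and one further counting until subformula.*

*Proof.* For the upper bound, apply Theorem 1 with $h=2^{2^{\kappa|\varphi|}}+1$. By Lemma 5, the absolute error is below one, so the result is exact. The running time $2^{h^{O(|\varphi|)}}$ is triply-exponential.

Every language in 3EXPTIME is accepted by an alternating machine in space $2^{2^{p(n)}}$, for some polynomial $p(n)\ge n$. Apply Lemma 8 with $c=p(|x|)$. As $\Lambda$ is even, the optimum is odd iff $x$ is accepted. ∎

**Theorem 3.** *Let $g\colon\mathbb N\to\mathbb N$ be nondecreasing, with $g(n)$ computable in time polynomial in $n$, and with $n^d=o(g(n))$ for every $d$. No algorithm approximates the optimum of Cost-LTL formulas $\varphi$ within a factor of $1+2^{-g(|\varphi|)}$ in doubly-exponential time.*

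*Proof.* We disregard finitely many input lengths $n$. Let $b(n)=2^{c(n)}$ be the largest power of two that is at most $g(n)/2$. Then $c(n)$ is computable in polynomial time and polynomially bounded, while $b(n)$ outgrows every polynomial.

By the time hierarchy theorem, some language $L$ lies in $\mathrm{DTIME}(2^{2^{b(n)}})$ but not in 2EXPTIME. By [4] and tape compression, $L$ is accepted by an alternating machine in space $2^{b(n)}$.

Given $x$ of length $n$, construct $\varphi$ by Lemma 8 with $c=c(n)$. Its size is at least $n$ and polynomial in $n$, and
$$\Lambda\le2^{2b(n)}\le2^{g(n)}\le2^{g(|\varphi|)}.$$
If $x\in L$, an algorithm as in the statement returns at most $(1+1/\Lambda)(\Lambda-1)<\Lambda$. If $x\notin L$, it returns at least $\Lambda$. So it decides $L$ in doubly-exponential time, a contradiction. ∎

## 5 Trading Memory for the Last Unit of Quality

Tradeoffs between the memory of a strategy and its bound were studied for Prompt-LTL in [14]. For Cost-LTL, Theorem 1 shows that doubly-exponential memory gets within an exponentially small relative error of the optimum. The proof of Theorem 2 shows that triply-exponential memory attains the optimum. The whole gap can occur between two consecutive bounds.

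**Theorem 4.** *Let $c\ge1$ and $\Lambda=2^{2^c+c}$. There is a Cost-LTL formula $\varphi_c$ of size $O(c)$ with $\mathrm{opt}(\varphi_c)=\Lambda-1$ that can be realized with respect to $\Lambda$ with $O(\Lambda^2)$ memory states, whereas realizing it with respect to $\Lambda-1$ requires at least $2^{\Lambda-2}$ memory states.*

*Proof.* We use the formulas of Sections 4.1 and 4.2 with two further inputs $p$ and $q$. The *content* of a row is the word formed by the $\Lambda-1$ values of $p$ after its first position.

Let $\mathit{Par}$ be an LTL formula of constant size that states the following.

- The proposition $q$ is false initially, and $q_{i+1}=q_i\oplus(p_i\wedge\neg\#_i)$ for all $i$.
- The proposition $q$ is false at the second $\#$ and true at the third $\#$.

In a well-timed play, Player $I$ can set $q$ so as to satisfy $\mathit{Par}$ iff the content of row $0$ has an even number of ones and that of row $1$ has an odd number. Define
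$$\varphi_c=\mathit{Foul}\vee\neg\mathit{Par}\vee\mathit{Look}\big(\mathbf Xp\leftrightarrow\mathbf F(m\wedge\neg p)\big).$$

Consider a well-timed play satisfying $\mathit{Par}$. By Lemmas 6 and 7, it violates $\varphi_c$ with respect to $\Lambda-2$. It satisfies $\varphi_c$ with respect to $\Lambda-1$ iff $m$ occurs exactly once, at a position $y>\Lambda$ that is not a multiple of $\Lambda$ and has $p_y\ne p_{y-\Lambda}$. Such a position exists, since rows $0$ and $1$ have different contents. Player $O$ can mark the first one and set $m'$ as in Lemma 6. Hence $\mathrm{opt}(\varphi_c)=\Lambda-1$.

For the bound $\Lambda$, she sets $m'$ as in Lemma 6 and sets $m$ in round $\Lambda+1$ only. This takes $O(2^b\Lambda)\subseteq O(\Lambda^2)$ memory states.

Now suppose that a strategy with fewer than $2^{\Lambda-2}$ memory states realizes $\varphi_c$ with respect to $\Lambda-1$. Let Player $I$ play in a well-timed way, keep $p$ false at the positions with $\#$, and update $q$ as prescribed. There are $2^{\Lambda-2}$ contents with an even number of ones. So two of them, $x\ne x'$, lead to the same memory state after row $0$.

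Obtain $x''$ from $x$ by flipping one bit in which $x$ and $x'$ differ. Then $x''$ has an odd number of ones, and each of its bits agrees with the corresponding bit of $x$ or of $x'$. Continue both plays with the content $x''$ in all further rows.

Both plays satisfy $\mathit{Par}$. From round $\Lambda$ on, they have the same inputs and hence the same outputs. As both are won, their unique occurrence of $m$ is at the same position $y>\Lambda$. This position lies in row $1$, because all later rows repeat their predecessor. So $x''$ differs from both $x$ and $x'$ in the bit at $y$, a contradiction. ∎

## 6 Conclusion

We improved the approximation factor for Prompt-LTL realizability in doubly-exponential time from two to $1+2^{-\mathrm{poly}(|\varphi|)}$, and extended the result to Cost-LTL. For Cost-LTL, this precision is optimal in the sense of Theorem 3. Exact optimization is 3EXPTIME-complete, and optimal strategies can require triply-exponential memory.

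Two questions suggest themselves. First, our lower bounds place a bounded operator inside the left operand of a counting until. They say nothing about formulas that count only the failures of LTL formulas. Second, the upper bound relies on the past of a thread being determined by its current type. General nondeterministic cost automata with several counters lack this property, and we do not know whether games specified by them have a comparable approximation scheme.
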